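\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}

\title{Performance iteration for stochastic control with vanishing time step:\\
stability for bounded drifts and a threshold for one controlled volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NNContPI algorithm of Hur\'e, Pham, Bachouch and Langren\'e learns one feedback
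control per date, backward in time. Their error bound grows exponentially with the
number $N$ of dates. We study whether errors are really amplified when the dates
discretize a diffusion with bounded costs on a fixed interval $[0,T]$. Let $\eps$ be
the sum of the training and approximation errors over all dates. If the control adds
a drift of size at most $R$ to the Gaussian noise, and training uses the uncontrolled
marginals, the final error is at most $C\eps^\theta$ with $\theta=e^{-13R^2T}$. This
holds uniformly in $N\ge36R^2T$, in the dimension and in the class of networks, with
no regularity assumption. The exponential decay of $\theta$ cannot be avoided. For
one controlled volatility, discretized by a trinomial chain on the circle with uniform
training and arbitrary exogenous factors, we find a threshold. It is set by the
anomalous exponent $\kappa>0$ of Barenblatt's equation for the volatility band.
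Suppose the class contains an optimal feedback. The error is $O(\eps)$, uniformly in
$N$, if the optimal volatility is $C^{1,1}$ or has H\"older exponent $\alpha>2\kappa$.
For every $\alpha<\min(2\kappa,2)$, and for a volatility with a jump, there are
$N$-dependent problems with $\eps\le\exp(-N^c)$ and an error of order one. We also give
$N$-dependent Euler schemes on which exact minimization over norm-bounded networks
amplifies errors by $e^{cN}$.
\end{abstract}

\section{Introduction}

Numerical methods for Hamilton--Jacobi--Bellman equations often begin by replacing a
controlled diffusion on $[0,T]$ with a controlled Markov chain
\[
X_{n+1}=F_n(X_n,a_n,\xi_{n+1}),\qquad n=0,\dots,N-1,
\]
with time step $h=T/N$, independent noises $\xi_n$, and controls $a_n$ in a set $\A$.
The aim is to minimize $\E[\sum_{n<N}hf_n(X_n,a_n)+g(X_N)]$. Writing $P_n^a$ for the
transition kernel, the value functions are given by $V_N=g$ and
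\[
Q_n(x,a)=hf_n(x,a)+P_n^aV_{n+1}(x),\qquad V_n(x)=\inf_{a\in\A}Q_n(x,a).
\]

To handle high-dimensional states, Hur\'e, Pham, Bachouch and Langren\'e
\cite{HPBL,BHLP} proposed \emph{performance iteration}, or NNContPI. At date $n$ the
state is drawn from a training measure $\mu_n$. A network is then trained to minimize
the cost of using it for one step and following the networks already trained
afterwards. The convergence theorem in \cite{HPBL} has an attractive feature: the only
function that the networks have to approximate is the optimal feedback.

That theorem concerns a fixed $N$, and its authors point to the exponential
dependence on $N$ as a serious weakness. Part of this dependence comes from their
estimate of the statistical error. Another part is there even with unlimited data.
Their argument multiplies the error, at every date, by a bound $\|r\|_\infty$ on the
transition density with respect to the training measure. For a nondegenerate Euler
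scheme on a $d$-dimensional torus, $\|r\|_\infty$ is at least of order $h^{-d/2}$, so
the total factor is of order $N^{dN/2}$. This leaves open the basic question about the
method as a solver of Hamilton--Jacobi--Bellman equations: \emph{is it stable as the
time step tends to zero?}

We show that the answer depends on what is controlled. Costs are bounded throughout.
Let $\eps$ be the sum over the dates of the training and approximation errors, and let
$\Err$ be the excess cost of the learned policy.
\begin{itemize}
\item[1.] \emph{Drift control} (Theorem \ref{th:drift}). Suppose that the control
shifts the Gaussian noise by a drift of norm at most $R$, that the $\mu_n$ are the
uncontrolled marginals, and that $N\ge36R^2T$. Then $\Err\le C\eps^\theta$ with
$\theta=e^{-13R^2T}$, and $C$ depends only on $T$. The coefficients and the optimal
feedback need only be measurable. The exponent is optimal up to the constant $13$ when
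$R^2T$ is large.
\item[2.] \emph{One controlled volatility} (Theorem \ref{th:vol}). Consider the
trinomial scheme on the circle, trained uniformly, with any number of exogenous
factors. Suppose that the class contains an optimal feedback. Then $\Err\le C\eps$,
uniformly in $N$ and in the factors, if the optimal volatility is $C^{1,1}$ or has
H\"older exponent $\alpha>2\kappa$. Here $\kappa$ is Barenblatt's anomalous exponent,
a function of the ratio of the extreme volatilities. For $\alpha<\min(2\kappa,2)$ we
construct $N$-dependent problems with $\eps\le\exp(-N^c)$ and $\Err\ge c$. This covers
a bang-bang optimal volatility, however narrow the band.
\item[3.] \emph{Exponential amplification with networks} (Theorem \ref{th:euler}).
There are one-dimensional, uniformly elliptic Euler schemes, with $N$-dependent data,
for which $\eps\le e^{-N/50}$ and $\Err$ stays of order one. Expectations and
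minimizations are exact, and the class may be any set of networks that contains the
constants $0$ and $1$ and has Lipschitz constants at most $\sqrt N/20$.
\end{itemize}

In reinforcement learning, performance iteration is known as policy search by dynamic
programming \cite{BKNS}. Its errors merely add up when $\mu_n$ is the law of the
optimal state. Polynomial bounds also hold under a coverage condition if the class is
closed under policy improvement, see \cite{KLS}. Krishnamurthy, Li and Sekhari
\cite{KLS} showed that the method can be inefficient when the class only contains an
optimal policy. For learners that restart from the $\mu_n$, Li \cite{Li} proved that
the sample complexity under a bounded transition density is then
$\exp(\Theta(\sqrt N))$. These are the closest earlier results. They concern general
Markov decision processes, and do not say which discretized diffusions amplify errors.

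Backward training of volatility feedbacks is used for the uncertain volatility model
in \cite{GHL,ACLLS}. The recent error bounds in \cite{BCSW,HFG} concern the global
method of Han and E \cite{HE}, in which all dates are trained together. The question
of backward amplification does not arise there.

Two ideas in our proofs come from elsewhere. Tuning an inequality to the logarithm of
the current error goes back to Yudovich \cite{Y}. Transferring anomalous exponents to
discrete martingales by means of barriers is done by Armstrong and Zeitouni \cite{AZ}.

Section \ref{sec:prel} fixes the networks and recalls the exponent $\kappa$. Section
\ref{sec:algo} describes the algorithm and its errors. The theorems are stated and
proved in Section \ref{sec:conv}, with the auxiliary estimates in the appendices.

\section{Preliminaries on networks and Barenblatt's equation}\label{sec:prel}

\subsection{Neural network approximations}

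Our upper bounds hold for arbitrary classes of measurable feedbacks. The example to
keep in mind, following \cite{HPBL}, is a fixed output map applied to functions
\begin{equation}\label{eq:net}
x\longmapsto\sum_jc_j(w_j\cdot x+b_j)_+,\qquad
\sum_j|c_j|\le\gamma,\quad |(w_j,b_j)|\le\eta .
\end{equation}
Here the biases are included in the norm constraint. If $\A=[0,1]$, we clip one such
function to $[0,1]$. If $\A=\{1,\dots,q\}$, we apply the softmax map to $q$ such
functions, and play action $a$ with the resulting probability $A_a(x)$. The cost and
the kernel of a randomized action are the corresponding mixtures.

\subsection{The anomalous exponent}

Let $0<\lambda<\Lambda$ and $G(s)=\min(\lambda s,\Lambda s)$. Barenblatt's equation is
$u_t=G(u_{xx})$. The function $t^{-1/2-\kappa}\Phi(x/\sqrt t)$ solves it when
\begin{equation}\label{eq:profile}
G(\Phi'')+\tfrac12x\Phi'+(\tfrac12+\kappa)\Phi=0\quad\text{on }\R .
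\end{equation}

\begin{proposition}[\cite{KPV}; see also \cite{AT}]\label{prop:kpv}
There is exactly one $\kappa>-1/2$ for which \eqref{eq:profile} has a positive $C^2$
solution with $\Phi(x)\le Ce^{-cx^2}$ for some $c,C>0$. This solution is even and is
unique up to a positive factor.
\end{proposition}

We normalize $\Phi(0)=1$ and note three consequences of \eqref{eq:profile}. First,
every critical point of $\Phi$ is a strict local maximum, so $\Phi'<0$ on
$(0,\infty)$. Second, $|\Phi''|\le C(|x||\Phi'|+\Phi)$. The mean value theorem and
Gronwall's lemma, on intervals of length $1/(1+|x|)$, then give Gaussian decay for
$\Phi'$. As $G^{-1}$ is Lipschitz, $\Phi''$ is locally Lipschitz, and $\Phi''$ and
$\Phi'''$ have Gaussian decay as well. Third, integration gives
\[
\kappa\int\Phi=(\Lambda-\lambda)\int(\Phi'')_->0 .
\]
Thus $\kappa>0$, and the mass of the self-similar solution decays like $t^{-\kappa}$.
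By scaling, $\kappa$ depends only on $\Lambda/\lambda$.

\section{Description of the algorithm}\label{sec:algo}

The following assumption is in force throughout.

\medskip\noindent{\bf (HR)} We have $0\le f_n\le1$ and $0\le g\le1$. The data and the
functions $V_n$ are measurable.

\medskip\noindent All total costs then lie in $[0,B]$, where $B=1+T$.

\subsection{Control learning by performance iteration}

Let $\Ac$ be a class of feedbacks and let $\mu_n$ be probability measures on the state
space. Set $\hat J_N=g$. For $n=N-1,\dots,0$, the algorithm selects $\hat a_n\in\Ac$
by approximately minimizing
\[
\Lc_n(A)=\int\big[hf_n(x,A(x))+P_n^{A(x)}\hat J_{n+1}(x)\big]\,\mu_n(dx).
\]
The cost of the resulting policy from date $n$ is
$\hat J_n=hf_n(\cdot,\hat a_n)+P_n^{\hat a_n}\hat J_{n+1}$. In practice it is evaluated
by simulation. We call any sequence $(\hat a_n)$ in $\Ac$ a \emph{run}, and set
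\[
\Err=\int(\hat J_0-V_0)\,d\mu_0 .
\]

Write $\Gamma_n(A)=\int[Q_n(x,A(x))-V_n(x)]\,\mu_n(dx)$. The \emph{training error},
the \emph{approximation error} and their total are
\[
\eps_n^{\rm train}=\Lc_n(\hat a_n)-\inf_{\Ac}\Lc_n,\qquad
\eps_n^{\rm approx}=\inf_{\Ac}\Gamma_n,\qquad
\eps=\sum_{n<N}\big(\eps_n^{\rm train}+\eps_n^{\rm approx}\big).
\]
The training error includes the effects of sampling and of imperfect optimization. The
approximation error vanishes if $\Ac$ contains an optimal feedback for each date.

We also compare a run with an arbitrary sequence $A^\circ=(A_n^\circ)$ of feedbacks,
which need not belong to $\Ac$. Put
\[
\eps_n(A^\circ)=\Gamma_n(A_n^\circ)+\big(\Lc_n(\hat a_n)-\Lc_n(A_n^\circ)\big)_+,
\qquad \eps(A^\circ)=\sum_{n<N}\eps_n(A^\circ).
\]
Then $\inf_{A^\circ}\eps(A^\circ)\le\eps$. Moreover $\eps(A^\circ)\le\eps$ if every
$A_n^\circ$ is optimal and belongs to $\Ac$.

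The function $w_n=\hat J_n-V_n$ takes values in $[0,B]$, and $w_N=0$. With
$s_n=Q_n(\cdot,\hat a_n)-V_n$, we have
\begin{align}
w_n&=P_n^{\hat a_n}w_{n+1}+s_n,\qquad s_n\ge0,\label{eq:point}\\
\int w_n\,d\mu_n&\le\int P_n^{A_n^\circ}w_{n+1}\,d\mu_n+\eps_n(A^\circ).\label{eq:mean}
\end{align}
The first relation follows from the definitions. For the second, observe that
$\int w_n\,d\mu_n=\Lc_n(\hat a_n)-\int V_n\,d\mu_n$, while
$\Lc_n(A_n^\circ)-\int V_n\,d\mu_n=\Gamma_n(A_n^\circ)+\int P_n^{A_n^\circ}w_{n+1}\,d\mu_n$.

\subsection{Training sets design}

If $\mu_nP_n^{A_n^\circ}=\mu_{n+1}$ for all $n$, then \eqref{eq:mean} gives
$\Err\le\eps(A^\circ)$, as in \cite{BKNS}. For an optimal $A^\circ$, this choice
requires the solution of the problem. We consider measures that are available
beforehand: the uncontrolled marginals for drift control, and the uniform law of the
controlled coordinate for volatility control.

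For these measures, \eqref{eq:mean} alone allows a growth that is unbounded in $N$.
Our upper bounds combine it with \eqref{eq:point}. The mean of the error can grow
quickly only if the error oscillates, and \eqref{eq:point} limits the total amount of
oscillation.

\section{Convergence analysis}\label{sec:conv}

\subsection{Control of the drift}

\noindent{\bf (HD)} The noises are standard Gaussian vectors of any dimension, and
\[
F_n(x,a,\xi)=F_n^0\big(x,\xi+\sqrt h\,\beta_n(x,a)\big),\qquad|\beta_n|\le R,
\]
for some $R>0$. The training measures satisfy $\mu_{n+1}=\mu_nP_n$, where
$P_n(x,\cdot)$ is the law of $F_n^0(x,\xi)$.

\medskip\noindent
This covers the Euler scheme of $dX=b(t,X)\,dt+\sigma(t,X)(\beta(t,X,a)\,dt+dW)$, with
measurable coefficients and a possibly degenerate $\sigma$. The measure $\mu_0$ may be
a Dirac mass. Randomized actions are allowed.

\begin{theorem}\label{th:drift}
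\begin{itemize}
\item[(i)] Assume {\rm(HD)} and $N\ge36R^2T$. For every class $\Ac$ and every run,
\[
\Err\le625\,B\,(\eps/B)^\theta,\qquad\theta=e^{-13R^2T}.
\]
\item[(ii)] Fix $R,T$ with $J:=\lfloor R^2T/1024\rfloor\ge1$. There is a sequence of
problems and runs satisfying the assumptions of {\rm(i)}, with $N$ and the dimension
tending to infinity, such that $\eps\downarrow0$ and
$\Err\ge\eps^{2^{-J}+o(1)}$. The class consists of two constant feedbacks, one of which
is optimal.
\end{itemize}
\end{theorem}

Here is the resulting bound for networks. Let $\A=\{1,\dots,q\}$, let the state be in
$\R^d$, and let $\Ac$ be the softmax class built on \eqref{eq:net}. At date $n$, draw
$M$ fresh independent states $X^{(m)}\sim\mu_n$. For each of them and each action $a$,
simulate the cost $Y^{(m),a}$ of playing $a$ and then following the trained feedbacks.
As in \cite{HPBL}, suppose that $\hat a_n$ minimizes the empirical loss, here
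$M^{-1}\sum_{m,a}A_a(X^{(m)})Y^{(m),a}$.

\begin{corollary}\label{cor}
In this setting, assume {\rm(HD)} and $N\ge36R^2T$. Let $(a_n^*)$ be optimal feedbacks,
and put
\[
D=\max_{n<N}\inf_{A\in\Ac}\int\big(1-A_{a_n^*(x)}(x)\big)\mu_n(dx),\qquad
m_2=\max_{n<N}\int(1+|x|^2)\,\mu_n(dx).
\]
Then
\[
\E[\Err]\le625\,B\Big((4+8R^2T)\sqrt D+6Nq\gamma\eta\sqrt{m_2/M}\Big)^\theta .
\]
\end{corollary}
\noindent{\bf Proof.} See Appendix \ref{app:cor}.\qed

\medskip\noindent{\bf Comment.} The quantity $D$ is an $L^1$ distance between the class
and the optimal feedback, as in \cite{HPBL}. Its coefficient involves neither $N$ nor
$d$, and the required sample size is quadratic in $N$.

\medskip
The proof of Theorem \ref{th:drift} uses a Lyapunov function. For $\ell\ge1$ and
$u\in[e^{-\ell},1]$, let
\[
\psi(u)=\frac{u(1-\log u)}{4\ell},\qquad\varphi(u)=u-\psi(u).
\]
On this interval $0\le\psi'\le1/4$ and $u/2\le\varphi(u)\le u$.

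\begin{lemma}\label{lem:ent}
Assume {\rm(HD)}, and let $u$ be a measurable function with values in $[e^{-\ell},1]$.
For all possibly randomized actions $a,a'$, we have at every state
\[
P_n^au-\psi(P_n^{a'}u)\le e^{9\ell R^2h}\,P_n[\varphi(u)].
\]
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app:ent}.\qed

\medskip\noindent{\bf Proof of Theorem \ref{th:drift}(i).}
We may assume $\eps<B$. Take $\bar\eps\in(\eps/B,1]$, and choose $A^\circ$ with
$\eps(A^\circ)\le B\bar\eps$. Set $z_n=\bar\eps+B^{-1}\int w_n\,d\mu_n$.

\smallskip\noindent{\it Step 1.} We show that, for $n<k$,
\begin{equation}\label{eq:window}
z_n\le5z_k^{1-y}\qquad\text{if }y:=9R^2h(k-n)\le\tfrac12 .
\end{equation}
If $z_k>1/e$, then $z_n\le1+\bar\eps\le(e+1)\min(1,z_k)$, which is enough. Otherwise
put $\ell=\log(1/z_k)\ge1$ and $u_j=z_k+(1-z_k)w_j/B$. These functions take values in
$[e^{-\ell},1]$. By \eqref{eq:point}, $\psi(u_j)\ge\psi(P_j^{\hat a_j}u_{j+1})$. Hence
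\eqref{eq:mean} and Lemma \ref{lem:ent} give
\begin{align*}
\int\varphi(u_j)\,d\mu_j
&\le\int\big[P_j^{A_j^\circ}u_{j+1}-\psi(P_j^{\hat a_j}u_{j+1})\big]d\mu_j
 +\frac{\eps_j(A^\circ)}B\\
&\le e^{9\ell R^2h}\int\varphi(u_{j+1})\,d\mu_{j+1}+\frac{\eps_j(A^\circ)}B .
\end{align*}
Since $w_n/B\le u_n\le2\varphi(u_n)$, iteration yields
\[
\frac1B\int w_n\,d\mu_n\le2e^{\ell y}\Big(\int u_k\,d\mu_k+\bar\eps\Big)\le4z_k^{1-y}.
\]
Adding $\bar\eps\le z_k\le z_k^{1-y}$ proves \eqref{eq:window}.

\smallskip\noindent{\it Step 2.} As $9R^2h\le1/4$, we can cut the time interval into
windows with $y_i\in[1/4,1/2]$, except that the window ending at $N$ may be shorter.
Start from $z_N=\bar\eps$ and apply \eqref{eq:window} on each window. Since
$5\cdot625^{3/4}=625$, induction gives $z_0\le625\,\bar\eps^{\prod_i(1-y_i)}$. Finally,
$1-y\ge4^{-y}$ on $[0,1/2]$, so $\prod_i(1-y_i)\ge4^{-9R^2T}\ge\theta$. Let
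$\bar\eps\downarrow\eps/B$.\qed

\medskip\noindent{\bf Proof of Theorem \ref{th:drift}(ii).}
{\it Step 1: the model.} Let $d$ be large. For $j=1,\dots,J$, set $d_j=2^{J-j}d$ and
$k_j=R\sqrt{d_j}/16$. Take $N=JN_0$ with $N_0=\lceil R^2Td_1\rceil$, and put
$\rho_j=k_j^2h$ and $q_j=e^{-\rho_j/2}$. Then
\[
\rho_j\le1/256,\qquad\rho_j(N_0-2)\ge3d_j,
\]
and $\rho_j$ is bounded below independently of $d$.

The state has $J$ blocks of coordinates. Block $j$ has $d_j$ coordinates, each on a
circle of length $2\pi/k_j$. Let $F_n^0(x,\xi)=x+\sqrt h\,\xi$, with kernel $P$, and
let every $\mu_n$ be the uniform law $\mu$. Read backward from $N-1$, the dates form
$J$ stages of $N_0$ dates each.

We take $\A=\{0,1\}$, $g=0$, and the class of the two constant feedbacks. Action $0$
costs nothing, so it is optimal and $V_n=0$. During stage $j$, its drift is
$-Rd_j^{-1/2}\sin(k_jx_i)$ on each coordinate $i$ of block $j$, and zero elsewhere.
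Action $1$ has no drift. Its cost $hf_n$ is of the form $b_nH_j$, where
\[
H_j(x)=\prod_{i\in\text{block }j}(1+\cos k_jx_i),\qquad0<b_n\le h2^{-d_j}.
\]
The run uses action $1$ at all dates. Thus $w_n$ is a positive combination of
functions $P^mH_j$, where $P^m$ is the $m$-th power of $P$. Each has integral one.

\smallskip\noindent{\it Step 2: the two losses.} We have
$P^mH_j=\prod_i(1+q_j^m\cos k_jx_i)$. Put $v=R^2h/16\le1$. The mean of
$\cos(y-v\sin y)$ over a period equals that of $\sin y\,\sin(v\sin y)$, which is at
least $v/4$. So, at a date $n$ of stage $j$ and for $a=0$,
\[
\int P_n^{a}(P^mH_j)\,d\mu\ge(1+q_j^{m+1}v/4)^{d_j}\ge1+4\rho_jq_j^{m+1}.
\]
The integrals of functions of the other blocks are preserved. Let $S_n^j$ be the sum
over $m$ of $q_j^m$ times the coefficient of $P^mH_j$ in $w_n$. Then
\begin{equation}\label{eq:pref}
\Lc_n(1)-\Lc_n(0)\le b_n-4\rho_jq_jS_{n+1}^j .
\end{equation}

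\smallskip\noindent{\it Step 3: the costs.} At date $N-1$ use the cost
$h4^{-d_1}H_1$. At every other date of stage $j$, take
\[
b_n=\min\big(3\rho_jq_jS^j_{n+1},\,h2^{-d_j}\big).
\]
Use the cost $b_nH_j$, except at the last date treated in a stage $j<J$, where the cost
is $b_nH_{j+1}$. By \eqref{eq:pref}, action $1$ is the exact minimizer for all
$n<N-1$. Hence $\eps=h4^{-d_1}=h2^{-2^Jd}$.

When the cost is $b_nH_j$, we have
$S_n^j=q_jS_{n+1}^j+b_n\ge\min(e^{\rho_j}S_{n+1}^j,h2^{-d_j})$. By induction on $j$,
the first positive value of $S^j$ is at least $c\,h4^{-d_j}$, with $c=\min_i\rho_i$.
The next $N_0-2$ dates bring it to at least $h2^{-d_j}$, because
$c\,e^{3d_j}\ge2^{d_j}$ for large $d$. For $j<J$, the first positive value of
$S^{j+1}$ is then at least $c\,h2^{-d_j}=c\,h4^{-d_{j+1}}$, which closes the induction.
Therefore $\Err\ge S_0^J\ge h2^{-d}$. As $h$ is of order $1/d$, the result follows when
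$d\to\infty$.\qed

\subsection{Control of one volatility}

Fix $0<\lambda<\Lambda\le1/4$, and let $\kappa$ be given by Proposition
\ref{prop:kpv}.

\medskip\noindent{\bf (HV)} We have $h=K^{-2}$ for an integer $K\ge3$. The state is
$x=(y,z)$, where $y\in\Z/K\Z$ represents the point $y/K$ of the circle. Under action
$a$, the coordinate $y$ moves by $+1$ or by $-1$ with probability
$p_n(x,a)\in[\lambda,\Lambda]$ each, and otherwise stays put. The coordinate $z$ follows
a Markov chain $(Z_n)$ on any Borel space, whose kernels do not depend on $y$ or $a$.
The two moves are conditionally independent. The measure $\mu_n$ is the product of the
uniform law and the law of $Z_n$.

\medskip\noindent
This is the Markov chain approximation \cite{KD} of $dY=\sqrt{2p}\,dW$ in the presence
of exogenous factors. The ratio of the extreme volatilities is $\sqrt{\Lambda/\lambda}$.

For $\alpha\in(0,2]$ and $H>0$, call a $K$-periodic function $p$ on $\Z$
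\emph{$(\alpha,H)$-regular} if for every $y_0\in\Z$ there is an affine function $l$
such that
\[
|p(y)-l(y)|\le H\,|(y-y_0)/K|^\alpha\quad\text{for all }y\in\Z .
\]
Sampling a function on the circle of class $C^{0,\alpha}$, or $C^{1,\alpha-1}$ when
$\alpha>1$, gives such a function with $H$ independent of $K$.

\begin{theorem}\label{th:vol}
\begin{itemize}
\item[(i)] Assume {\rm(HV)}, and let $2\kappa<\alpha<2$ or $\alpha=2$. Let $A^\circ$ be
feedbacks such that $y\mapsto p_n((y,z),A_n^\circ(y,z))$ is $(\alpha,H)$-regular for
all $n$ and $z$. For every class $\Ac$ and every run,
\[
\Err\le2\exp\big(CH^{2/\alpha}T\big)\,\eps(A^\circ),\qquad C=C(\lambda,\Lambda,\alpha).
\]
\item[(ii)] Let $0\le\alpha<\min(2\kappa,2)$. Let $p^*:\R/\Z\to[\lambda,\Lambda]$ have
bounded variation, be constant on $[-\frac14,0]$ and nondecreasing on $[0,\frac14]$,
and satisfy
\[
\inf_{0<x\le1/4}x^{-\alpha}\big(p^*(x)-p^*(0)\big)>0 .
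\]
There is $c>0$ with the following property. For $T=1$ and every large $N=K^2$, there
are a problem satisfying {\rm(HV)} and a run with
\[
\eps\le\exp(-N^c),\qquad\Err\ge c .
\]
Here $\A=\{0,1\}$, the class consists of the two constant feedbacks, and the factor is
constant in time. Action $0$ is optimal everywhere, and $p_n((y,z),0)=p^*(y/K)$.
\end{itemize}
\end{theorem}

\noindent{\bf Comment.} In (i), regularity is asked only of the reference volatility,
and only in the controlled coordinate. The learned feedbacks may be arbitrary. In (ii),
for $\alpha>0$, one may take $p^*$ equal to $\lambda$ plus a small multiple of
$x_+^\alpha$ times a smooth cutoff. It is then $(\alpha,H)$-regular for any prescribed
$H$. So $\min(2\kappa,2)$ is exactly the threshold for stability over the problems
satisfying (HV). For $\alpha=0$ one may take $p^*$ with the two values $\lambda$ and
$\Lambda$. This case is available for every band, since $\kappa>0$.

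\begin{remark}
The law proportional to $1/p^*(y/K)$ is invariant under action $0$. Training with it
would give $\Err\le\eps$ for the problems in (ii). Its density with respect to the
uniform law lies between $\lambda/\Lambda$ and $\Lambda/\lambda$. A training measure
can therefore be unstable while being uniformly as close as we like to one that does
not amplify errors at all.
\end{remark}

\begin{remark}
We have $\kappa=1$ when $\Lambda/\lambda=5+2\sqrt6$. Indeed, a solution of
\eqref{eq:profile} is then obtained by joining $(1-x^2/2\Lambda)e^{-x^2/4\Lambda}$ to a
multiple of $(x^2/2\lambda-1)e^{-x^2/4\lambda}$ at their common inflection points
$x^2=2\Lambda(3-\sqrt6)=2\lambda(3+\sqrt6)$. Examples for one band are also examples
for a larger one. Hence no $\alpha<2$ suffices once the ratio of the extreme
volatilities reaches $\sqrt2+\sqrt3$.
\end{remark}

The threshold has a simple explanation, which the proof makes precise. An error
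concentrated at scale $r$ near a singularity of $p^*$ makes the optimal feedback look
worse, by a fraction $r^\alpha$ of its mass. The algorithm will accept new errors of
that size. Meanwhile, the learned volatility can shrink the mass of an error to a
fraction $r^{2\kappa}$, but no further. The errors feed themselves when
$r^\alpha\gg r^{2\kappa}$.

\medskip
For functions on $\Z$ or $\Z/K\Z$, write $\nabla u(y)=u(y+1)-u(y)$ and
$\Delta u(y)=u(y+1)-2u(y)+u(y-1)$. Norms and scalar products refer to the counting
measure. The operator
\[
\Sc u=u+G(\Delta u)=\min_{p\in[\lambda,\Lambda]}(u+p\Delta u)
\]
is monotone and positively homogeneous. By a \emph{solution} we mean a sequence of
nonnegative, finitely supported functions on $\Z$ with
\begin{equation}\label{eq:sol}
v_{t+1}=v_t+p_t\Delta v_t,\qquad t\ge0,
\end{equation}
for arbitrary coefficients $p_t:\Z\to[\lambda,\Lambda]$. Constants never depend on
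these coefficients.

\begin{lemma}\label{lem:bar}
Let $\omega(x)=(1+x^2)^{-\kappa-3}$ and $\nu\in(0,\kappa+1)$, $\nu\ne\kappa$. For a
sufficiently small $\delta_0>0$, put
\[
\Phi_\nu=\Phi+\delta_0\,\mathrm{sgn}(\kappa-\nu)\,\omega,\qquad
U_t(y)=t^{-1/2-\nu}\Phi_\nu(y/\sqrt t).
\]
There are $c,C>0$ and an integer $t_*\ge2$ such that, for $t\ge t_*$:
\begin{itemize}
\item[(a)] $\Sc U_t\le U_{t+1}$ if $\nu<\kappa$, and $\Sc U_t\ge U_{t+1}$ if
$\nu>\kappa$;
\item[(b)] $ct^{-\nu}\le\sum_yU_t(y)\le Ct^{-\nu}$;
\item[(c)] $|U_t|+\sqrt t\,|\nabla U_t|+t|\Delta U_t|+t|U_{t+1}-U_t|
\le Ct^{-1/2-\nu}\omega(y/\sqrt t)$ at every $y\in\Z$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app:bar}.\qed

\begin{lemma}\label{lem:key}
Let $2\kappa<\alpha<2$. Let $p_t^\circ:\Z\to\R$ be such that, for all $t$ and $y_0$,
some affine $l$ satisfies $|p_t^\circ(y)-l(y)|\le|y-y_0|^\alpha$ on $\Z$. For every
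solution $v$ and every $t_1\ge1$,
\[
\sum_{t<t_1}|\langle p_t^\circ,\Delta v_t\rangle|\le C_0\,t_1^{\alpha/2}\,\|v_{t_1}\|_1,
\qquad C_0=C_0(\lambda,\Lambda,\alpha).
\]
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app:key}.\qed

\medskip
It is essential that the right-hand side contains the final mass, which may be much
smaller than the initial one.

\medskip\noindent{\bf Proof of Theorem \ref{th:vol}(i).}
{\it Step 1: conditioning on the factors.} Let $m_j=\int w_j\,d\mu_j$ and fix $n<k$.
Define the random functions of $y$
\[
\hat p_j=p_j\big((\cdot,Z_j),\hat a_j(\cdot,Z_j)\big),\qquad
p_j^\circ=p_j\big((\cdot,Z_j),A_j^\circ(\cdot,Z_j)\big).
\]
Set $\tilde w_k=w_k(\cdot,Z_k)$ and, for $j<k$,
\[
\tilde w_j=\tilde w_{j+1}+\hat p_j\Delta\tilde w_{j+1}+s_j(\cdot,Z_j).
\]
By \eqref{eq:point} and the Markov property,
$\E[\tilde w_j\mid Z_0,\dots,Z_j]=w_j(\cdot,Z_j)$. So $m_j=K^{-1}\E\|\tilde w_j\|_1$,
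and \eqref{eq:mean} becomes
\begin{equation}\label{eq:mj}
m_j\le m_{j+1}+K^{-1}\E\langle p_j^\circ,\Delta\tilde w_{j+1}\rangle+\eps_j(A^\circ).
\end{equation}
If $\alpha=2$, then $|\Delta p_j^\circ|\le2Hh$. Summation by parts gives
$m_j\le(1+2Hh)m_{j+1}+\eps_j(A^\circ)$, and the result follows. From now on,
$2\kappa<\alpha<2$.

\smallskip\noindent{\it Step 2: superposition.} By linearity, $\tilde w$ is the sum of
the evolutions of $\tilde w_k$ and of the nonnegative sources $s_i(\cdot,Z_i)$. Lift
each of these initial data to one period of $\Z$, and extend the coefficients
periodically. Each evolution is the periodization of a solution of \eqref{eq:sol}, with
time reversed. Periodization preserves the mass and the quantities
$\langle p_j^\circ,\Delta\,\cdot\,\rangle$. Apply Lemma \ref{lem:key} to each solution,
up to date $n$, and add. For every path of the factors this gives
\[
\sum_{j=n}^{k-1}\langle p_j^\circ,\Delta\tilde w_{j+1}\rangle
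\le C_0HK^{-\alpha}(k-n)^{\alpha/2}\|\tilde w_n\|_1 .
\]
Summing \eqref{eq:mj}, we obtain
\[
m_n\le m_k+C_0H\big((k-n)h\big)^{\alpha/2}m_n+\sum_{j=n}^{k-1}\eps_j(A^\circ).
\]

\smallskip\noindent{\it Step 3: conclusion.} Let $T_0=(2C_0H)^{-2/\alpha}$. If
$(k-n)h\le T_0$, then $m_n\le2m_k+2\sum_{j=n}^{k-1}\eps_j(A^\circ)$. When $h\le T_0$,
at most $1+2T/T_0$ such windows cover all dates, and so
$m_0\le2^{1+2T/T_0}\eps(A^\circ)$. When $h>T_0$, we have $N<T/T_0$. The same bound then
follows from $m_j\le2m_{j+1}+\eps_j(A^\circ)$, which holds by \eqref{eq:mj} because
$0\le p_j^\circ\le1/4$.\qed

\medskip\noindent{\bf Proof of Theorem \ref{th:vol}(ii).}
Choose $\nu$ with $\alpha/2<\nu<\min(\kappa,1)$, and take $U$ and $t_*$ from Lemma
\ref{lem:bar}. Here $\Phi_\nu$ is positive and even, and $\Phi_\nu'<0$ on $(0,\infty)$.
Two small parameters will be chosen, first $\delta\le1/100$ and then $\delta_1$. In
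Steps 1--4, the constants $c,C$ do not depend on $\delta$, $\delta_1$ or $K$.

\smallskip\noindent{\it Step 1: a periodic barrier.} For $t_*\le j\le N$, set
\[
W_j(y)=\sum_{i\in\Z}U_j(y+iK)+C_1jN^{-3/2-\nu}.
\]
If $|y|\le K/2$, Lemma \ref{lem:bar}(c) gives
\[
\sum_{i\ne0}\big(|\Delta U_j|+|U_{j+1}-U_j|\big)(y+iK)
\le Cj^{-3/2-\nu}(j/N)^{\kappa+3}\le CN^{-3/2-\nu}.
\]
For a large constant $C_1$, Lemma \ref{lem:bar}(a) therefore gives
$\Sc W_j\le W_{j+1}$ for $j<N$. On $\Z/K\Z$ we also have
\begin{equation}\label{eq:W}
cj^{-\nu}\le\|W_j\|_1\le Cj^{-\nu},\qquad
W_j+j|\Delta W_j|+j|W_{j+1}-W_j|\le Cj^{-1/2-\nu}.
\end{equation}

\smallskip\noindent{\it Step 2: the problem.} The factor $z$ is uniform on
$\{1,\dots,N\}$ and does not move. Put $\zeta=2\nu/(\nu-\alpha/2)\ge2$ and
\[
\tau_z=\max\big(t_*,\delta N(z/N)^\zeta\big),\qquad
b_z=\delta_1N^{1/2+\nu}e^{-2N/z},\qquad y_z=\lceil\sqrt{\tau_z}\,\rceil,
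\]
with $\tau_0=t_*$ and $b_0=0$. Let $\chi(u)=\min((u-1)_+,1)$. For $0\le t\le N$ define
\[
v_t(y,z)=b_z\,\chi\Big(\frac{t-z}{\tau_z}\Big)W_{t-z}(y+y_z),
\]
which is understood to be zero when $t-z\le\tau_z$. We call $t-z$ the age of the slice
$z$.

Take $g=0$. Action $0$ costs nothing and has $p=p^*(y/K)$. It is optimal, so the
approximation error is zero. At date $n=N-1-t$, action $1$ has a coefficient $p$
attaining the minimum in $\Sc v_t$, and has the cost
\[
hf_n(\cdot,1)=v_{t+1}-\Sc v_t .
\]
This cost is nonnegative, by Step 1 and the monotonicity of $\chi$. By \eqref{eq:W}, on
the slice $z$ it is at most
\[
Cb_z\tau_z^{-3/2-\nu}\le\frac{C\delta_1}N\sup_{0<u\le1}e^{-2/u}(\delta u^\zeta)^{-3/2-\nu}.
\]
Given $\delta$, choose $\delta_1$ so that this is at most $h=1/N$. Then (HR) holds.

The run uses action $1$ at all dates, so $\hat J_{N-t}=v_t$. Write $p_K(y)=p^*(y/K)$ and
\[
M_t=\sum_{y,z}v_t(y,z),\qquad I_t=\sum_z\langle p_K,\Delta v_t(\cdot,z)\rangle .
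\]
At date $n=N-1-t$,
\begin{equation}\label{eq:diff}
NK\big(\Lc_n(1)-\Lc_n(0)\big)=M_{t+1}-M_t-I_t .
\end{equation}

\smallskip\noindent{\it Step 3: the growth of the mass.} Let $1\le t<N$ and
$L=t^2/(2N)$. The function $z\mapsto e^{-2N/z}$ is increasing and convex on $(0,N]$, so
\begin{equation}\label{eq:b}
0\le b_{z+1}-b_z\le b_t/L\qquad(0\le z<t).
\end{equation}
Compare the slices of equal age $j$ at times $t$ and $t+1$. Since $\tau_z$ is
nondecreasing, $\chi(j/\tau_{t+1-j})\le\chi(j/\tau_{t-j})$. Hence
\begin{equation}\label{eq:mass}
M_{t+1}-M_t\le C\sum_{j=1}^tj^{-\nu}(b_{t+1-j}-b_{t-j})\le Cb_tL^{-\nu}.
\end{equation}
For the last inequality, use \eqref{eq:b} and $\nu<1$ when $j\le L$, and telescope when
$j>L$.

\smallskip\noindent{\it Step 4: a lower bound on $I_t$.} For a nonzero slice of age
$j$, summation by parts gives
\begin{equation}\label{eq:sbp}
\langle p_K,\Delta W_j(\cdot+y_z)\rangle=-\sum_{y\in\Z}\nabla p_K(y)\,\nabla U_j(y+y_z).
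\end{equation}
Each edge $\{y,y+1\}\subset[-K/4,K/4]$ contributes a nonnegative amount to the
right-hand side. Indeed $\nabla p_K=0$ there for $y<0$, while
$\nabla p_K\ge0\ge\nabla U_j(\cdot+y_z)$ for $y\ge0$. For large $K$, the other edges
have $|y+y_z|\ge K/8$. By Lemma \ref{lem:bar}(c) and the bounded variation of $p^*$,
they contribute at most $CN^{-1-\nu}$ in absolute value. Over all slices, their
contribution to $I_t$ is at least $-Cb_tN^{-\nu}\ge-Cb_tL^{-\nu}$.

Now let $t\ge t_0:=2N(t_*/(\delta N))^{1/\zeta}$. Then
$\tau:=\tau_t=\delta N(t/N)^\zeta\le2\delta L$. There are at least $\tau$ slices with
age $j\in[2\tau,4\tau]$. For them $j\le L/2\le t/2$, and therefore
\[
b_z\ge b_t/2,\qquad2^{-\zeta}\tau\le\tau_z\le\tau,\qquad\chi(j/\tau_z)=1 .
\]
For $0\le y\le\lceil\sqrt\tau\,\rceil$, the point $(y+y_z)/\sqrt j$ lies in a fixed
compact subset of $(0,\infty)$. So $-\nabla U_j(y+y_z)\ge c\tau^{-1-\nu}$ for
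$0\le y<\lceil\sqrt\tau\,\rceil$. The sum of $\nabla p_K$ over these edges is at least
$c(\tau/N)^{\alpha/2}$. By \eqref{eq:sbp} and the choice of $\zeta$,
\begin{equation}\label{eq:gain}
I_t\ge cb_t\tau^{-\nu}(\tau/N)^{\alpha/2}-Cb_tL^{-\nu}
=\big(c\,2^{-\nu}\delta^{-(\nu-\alpha/2)}-C\big)b_tL^{-\nu}.
\end{equation}

\smallskip\noindent{\it Step 5: conclusion.} Fix $\delta$ so small that the right-hand
side of \eqref{eq:gain} exceeds that of \eqref{eq:mass}. By \eqref{eq:diff}, action $1$
is the unique minimizer whenever $t\ge t_0$. For $t<t_0$, the training error is at most
\[
\Lc_n(1)\le\sup v_{t+1}\le C\delta_1N^{1/2+\nu}e^{-2N/t_0}.
\]
Since $N/t_0$ is a constant multiple of $N^{1/\zeta}$, we get $\eps\le\exp(-N^c)$ for
any $c<1/\zeta$ and all large $K$. Finally, at time $t=N$ the slices
$N/4\le z\le N/2$ have $\chi=1$. By \eqref{eq:W}, each has mass at least
$c\delta_1\sqrt N$. Thus $\Err=M_N/(NK)$ is bounded below independently of $K$.\qed

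\subsection{Exponential amplification for an Euler scheme}

The classes in the examples above have two elements. We now show that instability also
occurs with a full class of networks, Gaussian noise and no training error. The optimal
volatility is allowed to oscillate at scale $\sqrt h$.

\begin{theorem}\label{th:euler}
Let $T=1$ and $N=k^2$, with $k\ge2$ an integer. There is a problem with $\A=[0,1]$ and
\[
X_{n+1}=X_n+\sigma(X_n,a_n)\sqrt h\,\xi_{n+1}\pmod{2\pi},\qquad\xi_n\sim\mathcal N(0,1),
\]
whose data $\sigma,f_n,g$ are smooth and depend on $N$, with $1/5\le\sigma^2\le5$, and
which has the following property. Let the $\mu_n$ be uniform. Let $\Ac$ be any class of
$(\sqrt N/20)$-Lipschitz maps $[0,2\pi)\to[0,1]$ containing the constants $0$ and $1$.
Then the run that minimizes every $\Lc_n$ exactly is unique, and
\[
\eps\le e^{-N/50},\qquad\Err\ge\tfrac1{100}-e^{-N/50}.
\]
In particular, this applies to the clipped networks \eqref{eq:net} with
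$1\le\gamma\eta\le\sqrt N/20$.
\end{theorem}

\noindent{\bf Proof.} {\it Step 1: the problem.} Put $c_N=\frac16(21/20)^{-N/2}$ and
\[
b_n=\min\big(\tfrac3{20}c_{n+1},\tfrac1{40}\big),\qquad c_n=\tfrac9{10}c_{n+1}+b_n .
\]
Then $0<c_n\le1/4$ and $c_n\ge\min(\frac16,\frac{21}{20}c_{n+1})$. So $b_n=1/40$ when
$n+1\le N/2$. Define the data by
\begin{gather*}
e^{-\sigma^2(x,a)/2}=\tfrac9{10}a+(1-a)\big(\tfrac12+\tfrac25\cos kx\big),\\
f_n(x,a)=a(1-a)+ab_n(1+\cos kx),\qquad g(x)=hc_N(1+\cos kx).
\end{gather*}
Action $0$ has no running cost, so $0\le V_n\le Q_n(\cdot,0)\le2hc_N$. The sum of the
approximation errors is thus at most $2c_N\le e^{-N/50}$.

\smallskip\noindent{\it Step 2: the minimizer.} We prove by backward induction that
$\hat a_n\equiv1$ and that $\hat J_n-hc_n\cos kx$ is constant. As $k^2h=1$, the kernel
$P_n^a$ maps $\cos kx$ to $e^{-\sigma^2(x,a)/2}\cos kx$. Up to a term that does not
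depend on $a$, the integrand of $\Lc_n$ is therefore $h\,\ell(x,a)$, where
\[
\ell(x,a)=a(1-a)+aD(x),\qquad
D(x)=b_n(1+\cos kx)+\tfrac25c_{n+1}\cos kx\,(1-\cos kx).
\]
We have $|D|\le1/4$, and the mean of $D$ over a period is $b_n-c_{n+1}/5<0$.

Cut $[0,2\pi)$ into $k$ periods. On each, a feedback $A\in\Ac$ oscillates by at most
$1/3$. So either $A\ge1/3$ on the whole period, or $A\le2/3$ on the whole period. In
the first case, $\ell(x,A)-\ell(x,1)=(1-A)(A-D)\ge0$, with equality only where $A=1$.
In the second case $\ell(x,A)=A(1-A+D)\ge0$, whereas $\ell(\cdot,1)=D$ has a negative
integral. Hence $A\equiv1$ is the unique minimizer. The form of $\hat J_n$ follows from
the recursion for $c_n$.

\smallskip\noindent{\it Step 3: conclusion.} We have
$\int\hat J_0\,d\mu_0\ge h\sum_nb_n\ge\lfloor N/2\rfloor/(40N)\ge1/100$, while
$V_0\le e^{-N/50}$.\qed

\section{Conclusion}

For a bounded drift control trained on the uncontrolled marginals, performance
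iteration is stable uniformly in the time step and in the dimension. For one controlled
volatility in the trinomial scheme with uniform training, stability depends on the
regularity of the optimal volatility, and the threshold is $\min(2\kappa,2)$.

The negative results are worst-case statements. Their data depend on $N$, and they use
an action that is almost optimal near the terminal date. They rule out a general
stability estimate, but they do not show that a given financial model is solved
incorrectly. We have not settled the critical case $\alpha=2\kappa<2$, the exact
threshold without exogenous factors, or the case of several controlled volatilities.
The optimization error enters our estimates through $\eps$, and we do not bound it.

\appendix

\section{Proof of Lemma \ref{lem:ent}}\label{app:ent}

Fix the state $x$ and regard $u$ as the random variable $u(F_n^0(x,\xi))$. Then
$P_n^au=\E[uL]$ and $P_n^{a'}u=\E[uL']$. Here $L$ and $L'$ are mixtures of variables
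$\exp(\sqrt h\,\beta\cdot\xi-h|\beta|^2/2)$ with $|\beta|\le R$. By convexity, for
$t>0$,
\begin{equation}\label{eq:renyi}
\E[L^{1+t}]\le e^{t(t+1)R^2h/2},\qquad\E[(L')^{-t}]\le e^{t(t+1)R^2h/2}.
\end{equation}
Take $t=6\ell$, $p=1+1/t$ and $\rho=3\ell R^2h$. Write $\bar u=\E u$ and
$\mathcal H=\E[u\log(u/\bar u)]$. Since $u/\bar u\le e^\ell$, we have
$0\le\mathcal H\le\ell\bar u$.

\smallskip\noindent{\it Step 1.} For $0<y\le e^\ell$,
\[
y^p-1-p(y-1)\le\frac pt\,e^{\ell/t}\,(y\log y-y+1).
\]
Indeed, both sides vanish with their first derivatives at $y=1$, and their second
derivatives are ordered. Apply this to $y=u/\bar u$. Using $(1+s)^{1/p}\le1+s/p$ and
$e^{1/6}\le6/5$, we get $(\E u^p)^{1/p}\le\bar u+\mathcal H/(5\ell)$. H\"older's
inequality and \eqref{eq:renyi} give
\[
\E[uL]\le e^\rho\Big(\bar u+\frac{\mathcal H}{5\ell}\Big)
\le\bar u+\frac{\mathcal H}{5\ell}+\frac65(e^\rho-1)\bar u .
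\]

\smallskip\noindent{\it Step 2.} Use $1-L'\le-\log L'$ and the entropy inequality
$\E[uZ]\le\mathcal H+\bar u\log\E e^Z$, with $Z=-t\log L'$. This gives
\[
\bar u-\E[uL']\le\frac{\mathcal H}t+\frac{(t+1)R^2h}2\,\bar u
\le\frac{\mathcal H}{6\ell}+\frac76(e^\rho-1)\bar u .
\]
As $0\le\psi'\le1/4$, the difference $\psi(\bar u)-\psi(\E[uL'])$ is at most a quarter
of the right-hand side.

\smallskip\noindent{\it Step 3.} We have $\frac15+\frac1{24}\le\frac14$ and
$\frac65+\frac7{24}\le\frac32$. Adding the two estimates,
\[
\E[uL]-\psi(\E[uL'])\le\varphi(\bar u)+\frac{\mathcal H}{4\ell}+\frac32(e^\rho-1)\bar u .
\]
Now $\varphi(\bar u)+\mathcal H/(4\ell)=\E\varphi(u)$ and $\bar u\le2\E\varphi(u)$. The
right-hand side is thus at most
$(1+3(e^\rho-1))\E\varphi(u)\le e^{3\rho}\E\varphi(u)$.\qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}

{\it Step 1: the training error.} Condition on the samples used after date $n$. By
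symmetrization, $\E[\eps_n^{\rm train}]$ is at most twice the Rademacher complexity of
the class of losses. Each loss is a $B$-Lipschitz function of the $q$ outputs
\eqref{eq:net}, for the Euclidean norm. Maurer's contraction inequality \cite{M} states
that, for $B$-Lipschitz maps $l_m:\R^q\to\R$ and independent signs $r_m,r_{mi}$,
\[
\E\sup_\phi\sum_mr_ml_m(\phi(x_m))\le\sqrt2\,B\;\E\sup_\phi\sum_{m,i}r_{mi}\phi_i(x_m).
\]
By the scalar contraction principle and the Cauchy--Schwarz inequality, each coordinate
contributes at most $2\gamma\eta\sqrt{Mm_2}$ to the last expectation, after averaging
over the sample. Hence $\E[\eps_n^{\rm train}]\le6Bq\gamma\eta\sqrt{m_2/M}$.

\smallskip\noindent{\it Step 2: the approximation error.} Let $S_n(x)$ be the standard
deviation of $V_{n+1}$ under $P_n(x,\cdot)$, and let $\rho=\sqrt{2R^2h}$. The
likelihood ratios of Appendix \ref{app:ent} have variance at most
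$e^{R^2h}-1\le\rho^2$. So $|P_n^aV_{n+1}-P_nV_{n+1}|\le\rho S_n$, and consequently
\[
V_n\le P_nV_{n+1}+h+\rho S_n,\qquad Q_n(\cdot,a)-V_n\le h+2\rho S_n .
\]
The first inequality gives
\[
\int V_{n+1}^2\,d\mu_{n+1}-\int V_n^2\,d\mu_n
\ge\int\big(S_n^2-2Bh-2B\rho S_n\big)d\mu_n
\ge\frac12\int S_n^2\,d\mu_n-2Bh-2B^2\rho^2 .
\]
Summing, we find $\sum_n\int S_n^2\,d\mu_n\le B^2(6+8R^2T)$. The second inequality and
the Cauchy--Schwarz inequality then give
\[
\sum_n\eps_n^{\rm approx}\le TD+2\rho\sqrt{ND}\;B\sqrt{6+8R^2T}\le B(4+8R^2T)\sqrt D .
\]
We conclude by Theorem \ref{th:drift}(i) and Jensen's inequality.\qed

\section{Proof of Lemma \ref{lem:bar}}\label{app:bar}

Put
\[
\mathcal R=G(\Phi_\nu'')+\tfrac12x\Phi_\nu'+(\tfrac12+\nu)\Phi_\nu,\qquad
\Omega=\Lambda|\omega''|+\tfrac12x\omega'+(\tfrac12+\nu)\omega .
\]
As $|x|\to\infty$, the ratio $\Omega/\omega$ tends to $\nu-\kappa-5/2<0$. Since $G$ is
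$\Lambda$-Lipschitz, \eqref{eq:profile} gives
\[
\mathrm{sgn}(\kappa-\nu)\,\mathcal R\le-|\kappa-\nu|\,\Phi+\delta_0\Omega .
\]
The function $\Phi$ is positive, so for small $\delta_0$ the right-hand side is at most
$-c\,\omega$ on $\R$. We also take $\delta_0$ small enough that $\int\Phi_\nu>0$.

The function $\Phi_\nu$, its first three derivatives, $x\Phi_\nu'$ and $x^2\Phi_\nu''$
are all $O(\omega)$. Also, $\omega(y/\sqrt t)$ changes by a bounded factor when $y$ or
$t\ge1$ changes by at most one. This proves (c). It also gives, by Taylor's formula,
\[
\Sc U_t(y)-U_{t+1}(y)=t^{-3/2-\nu}\big[\mathcal R(x)+O(t^{-1/2})\,\omega(x)\big],
\qquad x=y/\sqrt t,
\]
uniformly in $y$. So (a) holds for large $t$. Finally, $t^\nu\sum_yU_t(y)$ is a Riemann
sum that converges to $\int\Phi_\nu$, which gives (b).\qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Fix $\nu\in(\kappa,\alpha/2)$. The three weights $p_t$, $1-2p_t$, $p_t$ in
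\eqref{eq:sol} are all at least $\lambda$.

\medskip\noindent{\it Step 1: the mass cannot decay too fast.} Let $u$ be a solution
with $u_0=\mathbf 1_I$, where $I$ is an interval of $r$ sites. We claim that
\begin{equation}\label{eq:persist}
\|u_t\|_1\ge c\,r\,(1+t/r^2)^{-\nu},\qquad t\ge0 .
\end{equation}
Take $U$ from Lemma \ref{lem:bar}. As $\nu>\kappa$, we have $\Phi_\nu\le1$, and
$\Phi_\nu\le0$ outside some interval $[-L,L]$. Let $s=\lfloor(r/4L)^2\rfloor$. For $r$
at least a constant $r_0$, we have $s\ge t_*$ and $u_0\ge s^{1/2+\nu}U_s(\cdot-y_I)$,
where $y_I$ is a central site of $I$. Since $u_{t+1}\ge\Sc u_t$, induction gives
$u_t\ge s^{1/2+\nu}U_{s+t}(\cdot-y_I)$. Summing over $y$ proves \eqref{eq:persist}.

If $r<r_0$, note that $u_t\ge\lambda^t$ on an interval of $2t+1$ sites. This settles
$t\le r_0$. For later times, apply the previous case from time $r_0$.

\medskip\noindent{\it Step 2: a one-sided Harnack inequality.} There is $c_0\in(0,1)$
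such that, for every solution $v$, every $\tau\ge1$ and every $y_0\in\Z$,
\begin{equation}\label{eq:harnack}
v_\tau\ge c_0\,v_\tau(y_0)\quad\text{on }[y_0,y_0+c_0\sqrt\tau]
\text{ or on }[y_0-c_0\sqrt\tau,y_0].
\end{equation}
Each value of $v_t$ is an average of three neighboring values of $v_{t-1}$. So there is
a path $x_\tau=y_0,x_{\tau-1},\dots,x_0$, with steps in $\{-1,0,1\}$, along which
$v_t(x_t)\ge v_\tau(y_0)$. By symmetry we may assume $x_0\ge y_0$.

Start a walk at $Y_\tau=y\ge y_0$, and let $Y_{t-1}-Y_t=\pm1$ with probability
$p_{t-1}(Y_t)$ each, and $0$ otherwise. Then $v_t(Y_t)$ is a martingale as $t$
decreases. The displacement $D=Y_0-Y_\tau$ has conditionally symmetric increments, so
\[
\E D=0,\qquad2\lambda\tau\le\E D^2\le\tau,\qquad\E D^4\le3\tau^2 .
\]
By H\"older's inequality, $\E D_-=\frac12\E|D|\ge2c_1\sqrt\tau$ for some
$c_1=c_1(\lambda)>0$. The Paley--Zygmund inequality gives
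$\mathbb P(D\le-c_1\sqrt\tau)\ge c_1^2$. Thus, for $y\le y_0+c_1\sqrt\tau$, the event
$\{Y_0\le x_0\}$ has probability at least $c_1^2$.

On this event, the integer $Y_t-x_{t-1}$ is at least $-1$ for $t=\tau$ and at most $1$
for $t=1$. It changes by at most $2$ per step, so it lies in $\{-1,0,1\}$ at some time
$t$. At that time, $v_t(Y_t)\ge\lambda v_{t-1}(x_{t-1})\ge\lambda v_\tau(y_0)$. Optional
stopping gives $v_\tau(y)\ge\lambda c_1^2v_\tau(y_0)$, which proves \eqref{eq:harnack}.

Partition $\Z$ into intervals $I$ of $r=\max(1,\lfloor c_0\sqrt\tau/2\rfloor)$ sites.
If $r>1$, then \eqref{eq:harnack} bounds $c_0\max_Iv_\tau$ by the minimum of $v_\tau$
on one of the two neighboring intervals. If $r=1$, maxima and minima coincide. In both
cases $\sum_I\max_Iv_\tau\le C\sum_I\min_Iv_\tau$. Apply \eqref{eq:persist} to each
interval from time $\tau$, and use linearity and monotonicity. For $t_1\ge\tau$ we
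obtain
\begin{equation}\label{eq:amalgam}
\sqrt\tau\,\sum_I\max_Iv_\tau\le C\,(t_1/\tau)^\nu\,\|v_{t_1}\|_1 .
\end{equation}

\medskip\noindent{\it Step 3: second differences.} Let $\tau\ge1$ be an integer, and
let $u$ be a solution with $u_0\le1$ supported in $|y|\le\sqrt\tau$. We claim that
\begin{equation}\label{eq:energy}
\sum_{\tau\le t<3\tau}\sum_y|y|^\alpha|\Delta u_t(y)|\le C\tau^{(1+\alpha)/2}.
\end{equation}
One step of \eqref{eq:sol} multiplies $e^{\pm2y/\sqrt\tau}$ by at most $1+C/\tau$. By
comparison, $u_t(y)\le Ce^{-2|y|/\sqrt\tau}$ for $t\le3\tau$. Let $b=\pm\tau^{-1/2}$ and
$\phi_t=e^{by}u_t$. Then $\|\phi_t\|_2^2\le C\sqrt\tau$ for $t\le3\tau$.

We have $e^{by}\Delta u_t=\Delta\phi_t+R_t$, where
\[
R_t(y)=(e^{-b}-1)\nabla\phi_t(y)-(e^b-1)\nabla\phi_t(y-1)+(e^b+e^{-b}-2)\phi_t(y).
\]
Put $E_t=\|\nabla\phi_t\|_2^2$, so that $E_t\le\|\phi_t\|_2\|\Delta\phi_t\|_2$. By
Young's inequality,
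\begin{equation}\label{eq:R}
\|R_t\|_2^2\le C\tau^{-1}E_t+C\tau^{-2}\|\phi_t\|_2^2
\le\lambda\|\Delta\phi_t\|_2^2+C\tau^{-3/2}.
\end{equation}
Now $\phi_{t+1}=\phi_t+p_t(\Delta\phi_t+R_t)$. Using $\|\nabla\cdot\|_2\le2\|\cdot\|_2$
and $4p_t\le1$, we get
\begin{align*}
E_{t+1}-E_t
&\le-2\langle p_t\Delta\phi_t,\Delta\phi_t+R_t\rangle+\langle p_t,(\Delta\phi_t+R_t)^2\rangle\\
&=\langle p_t,R_t^2-(\Delta\phi_t)^2\rangle
\le-\tfrac\lambda2\|\Delta\phi_t\|_2^2+C\tau^{-3/2}.
\end{align*}
Moreover $(2t+1)E_t\le\frac\lambda4(t+1)^2\|\Delta\phi_t\|_2^2+C\sqrt\tau$. Therefore,
for $t<3\tau$,
\[
(t+1)^2E_{t+1}-t^2E_t\le-\tfrac\lambda4(t+1)^2\|\Delta\phi_t\|_2^2+C\sqrt\tau .
\]
Summing from $t=0$ gives $\sum_{\tau\le t<3\tau}\|\Delta\phi_t\|_2^2\le C\tau^{-1/2}$.
By \eqref{eq:R}, used for both signs of $b$,
\[
\sum_{\tau\le t<3\tau}\sum_ye^{2|y|/\sqrt\tau}|\Delta u_t(y)|^2\le C\tau^{-1/2}.
\]
As $\sum_y|y|^{2\alpha}e^{-2|y|/\sqrt\tau}\le C\tau^{\alpha+1/2}$, the Cauchy--Schwarz
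inequality proves \eqref{eq:energy}.

\medskip\noindent{\it Step 4: conclusion.} Let $\tau\in\{1,2,4,\dots\}$ with
$2\tau<t_1$. Split $v_\tau=\sum_Iv_\tau\mathbf 1_I$ along the intervals of Step 2, and
let each piece evolve by \eqref{eq:sol}. The second difference of a finitely supported
function is orthogonal to affine functions. So, for the piece that starts on $I$, we may
subtract from $p_t^\circ$ its affine approximation at a point of $I$. By
\eqref{eq:energy} and \eqref{eq:amalgam},
\[
\sum_{2\tau\le t<4\tau}|\langle p_t^\circ,\Delta v_t\rangle|
\le C\tau^{(1+\alpha)/2}\sum_I\max_Iv_\tau
\le C\tau^{\alpha/2-\nu}\,t_1^\nu\,\|v_{t_1}\|_1 .
\]
Because $\alpha/2>\nu$, the sum over these values of $\tau$ is at most
$Ct_1^{\alpha/2}\|v_{t_1}\|_1$. This accounts for all $2\le t<t_1$.

For $t\in\{0,1\}$ with $t<t_1$, use $|\Delta p_t^\circ|\le2$ and \eqref{eq:persist}
with $r=1$. They give
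$|\langle p_t^\circ,\Delta v_t\rangle|\le2\|v_t\|_1\le Ct_1^\nu\|v_{t_1}\|_1$, which
completes the proof.\qed

\end{document}
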